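# Minimizers of a First-Order Image Fusion Model: A Counterexample and a Short Proof of the Corrected Existence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Huang and Zhu state that their first-order model for fusing infrared and visible images has a minimizer in $W^{1,2}(\Omega)$ for all bounded source images and all positive parameters. This statement is false, so it cannot be proved at full strength. We give a short proof of its sharp correction. Let $a>0$ be the gradient threshold of the model and $\eta>0$ the weight of its quadratic gradient term. On every bounded Lipschitz domain in the plane, and for all positive fidelity weights, a minimizer exists for all bounded source images if and only if $2a\eta\ge1$. When $2a\eta<1$, existence fails for some smooth images. The proof rests on one energy identity and uses no relaxation theorem. We also characterize the source images that admit a minimizer in terms of the convexified problem, and we show that every minimizing sequence converges in $L^2(\Omega)$.

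**AMS subject classifications:** 49J10, 49J45, 94A08

**Key words:** Image fusion, non-convex variational model, existence of minimizers, counterexample.

## 1. Introduction

An infrared image of a scene records thermal radiation, while a visible image records edges and texture. Variational fusion methods combine the two by minimizing an energy. For instance, Ma *et al.* [10] match the intensity of the fused image to the infrared image in $L^2$, and its gradient to that of the visible image in $L^1$. To counter the staircasing and loss of contrast caused by total variation in image restoration, Zhu [13] introduced the potential

$$
\phi_a(t)=\begin{cases}\dfrac{t^2}{2a}, & 0\le t\le a,\\[2mm] a\ln\dfrac ta+\dfrac a2, & t>a.\end{cases}
$$

In 2024, Yang, Huang and Zhu [11] built a fusion model on this potential. Given an infrared image $u$ and a visible image $v$, their fused image is $v+q$, where $q$ minimizes

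$$
E(q)=\int_\Omega\big[\phi_a(|\nabla q|)+\eta|\nabla q|^2\big]dx+\frac\lambda2\int_\Omega q^2dx+\frac\alpha2\int_\Omega\big(q-(u-v)\big)^2dx \tag{1.1}
$$

and $a,\eta,\lambda,\alpha>0$. Their main theorem [11, Theorem 2.3] asserts that $E$ has a minimizer in $W^{1,2}(\Omega)$ whenever $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $u,v\in L^\infty(\Omega)$.

The proof in [11] uses relaxation theory to show that the convexified energy has a minimizer and the same infimum as $E$. Its last step concludes that $E$ has a minimizer. That step requires the two energies to agree at the minimizer of the convexified problem, and we show that they need not.

The obstruction is a classical one. Minimizing sequences can develop fine gradient oscillations, as in the examples of Bolza and Young [5, 12]. In signal processing, the closest earlier work known to us is that of Chipot, March, Rosati and Vergara Caffarelli [4]. They exhibit non-attainment for a non-convex smoothing problem and prove an existence result for a perturbed version. Cellina [2] and Friesecke [7] studied attainment for functionals of the gradient alone under affine boundary conditions. Cellina and Perrotta [3] and Krömer [9] treated radial Dirichlet problems.

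Our counterexample combines the Bolza–Young oscillations with a fact familiar from relaxed optimal design [1, 8]: different gradients can produce the same flux for a convexified integrand. We claim neither idea as new. We use them to obtain the following results for (1.1) on bounded Lipschitz domains:

- A minimizer exists for all $u,v\in L^\infty(\Omega)$ if and only if $2a\eta\ge1$. The only existence principle needed is the direct method for a convex functional.
- For given $u,v$, a minimizer exists exactly when the gradient magnitude of the convexified minimizer avoids a certain interval almost everywhere. This holds for piecewise constant data on an interval and for radial piecewise constant data on a disc.
- When $2a\eta<1$ and $\Omega$ is a sufficiently large rectangle, we determine within a factor of 7 how large $\|u-v\|_\infty$ must be for existence to fail. Failure occurs with parameters used in the experiments of [11] and gray values in $[0,1]$.

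Section 2 contains the complete proof of the corrected theorem. Section 3 treats given source images, Section 4 examines the role of contrast, and Section 5 concludes.

## 2. The corrected existence theorem

Throughout, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain and $a,\eta,\lambda,\alpha>0$. Images correspond to $d=2$. In Sections 2 and 3 we also allow $d=1$. Set

$$
\mu=\lambda+\alpha,\qquad f=\frac\alpha\mu(u-v),\qquad k=\frac1a+2\eta,\qquad \psi(t)=\phi_a(t)+\eta t^2,\qquad W(\xi)=\psi(|\xi|).
$$

Completing the square shows that $E$ differs by a constant from

$$
\mathcal F(q)=\int_\Omega W(\nabla q)\,dx+\frac\mu2\int_\Omega(q-f)^2dx .
$$

We therefore minimize $\mathcal F$ over $W^{1,2}(\Omega)$.

We begin with the convexification of $\psi$. It also appears in [11], and we include a proof for completeness.

**Lemma 2.1.** *There are a convex function $\psi_c\in C^1([0,\infty))$ and a set $I\subset(0,\infty)$ such that*

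$$
\psi_c<\psi\ \text{ on } I,\qquad \psi_c=\psi\ \text{ off } I,\qquad 2\eta t\le\psi_c'(t)\le kt .
$$

*If $2a\eta\ge1$, then $I=\emptyset$. If $2a\eta<1$, then $I=(\theta_1,\theta_2)$ with $0<\theta_1<a<\theta_2$, and $\psi_c'$ equals the constant $m=k\theta_1$ on $[\theta_1,\theta_2]$.*

*Proof.* We have $\psi'(t)=kt$ for $t\le a$ and $\psi'(t)=a/t+2\eta t$ for $t\ge a$. In particular, $2\eta t\le\psi'(t)\le kt$. Let $b=\sqrt{a/(2\eta)}$. If $2a\eta\ge1$, then $b\le a$ and $\psi'$ is increasing, so we take $\psi_c=\psi$.

Otherwise $\psi'$ increases on $[0,a]$, decreases on $[a,b]$, and increases to infinity on $[b,\infty)$. For $m\in[\psi'(b),\psi'(a)]$, let $\theta_1\le a$ and $\theta_2\ge b$ solve $\psi'=m$. The integral $\int_{\theta_1}^{\theta_2}(\psi'-m)\,dt$ is continuous in $m$, positive at $m=\psi'(b)$ and negative at $m=\psi'(a)$. Choose $m$ so that it vanishes.

Define $\psi_c$ by replacing $\psi$ on $[\theta_1,\theta_2]$ with its chord, which has slope $m$. Then $\psi_c'$ is continuous and nondecreasing. On this interval $\psi-\psi_c$ first increases strictly from $0$ and then decreases strictly to $0$, so it is positive inside. Finally, $2\eta t\le\psi'(\theta_2)=m=k\theta_1\le kt$ there. □

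Let $W_c(\xi)=\psi_c(|\xi|)$, and let $\mathcal F^c$ be $\mathcal F$ with $W_c$ in place of $W$. The function $W_c$ is convex and $C^1$, with $W_c(\xi)\ge\eta|\xi|^2$ and $|DW_c(\xi)|\le k|\xi|$. When $2a\eta<1$, every unit vector $e$ satisfies

$$
DW_c(te)=k\min\{t,\theta_1\}\,e,\qquad 0\le t\le\theta_2. \tag{2.1}
$$

**Lemma 2.2.** *Let $f\in L^2(\Omega)$. Then $\mathcal F^c$ has a unique minimizer $\bar q\in W^{1,2}(\Omega)$. It is the only element of $W^{1,2}(\Omega)$ whose flux $\sigma=DW_c(\nabla\bar q)$ satisfies*

$$
\int_\Omega\big[\sigma\cdot\nabla\varphi+\mu(\bar q-f)\varphi\big]dx=0\qquad\text{for all }\varphi\in W^{1,2}(\Omega). \tag{2.2}
$$

*Moreover, for every $q\in W^{1,2}(\Omega)$,*

$$
\begin{aligned}
\mathcal F(q)-\mathcal F^c(\bar q)={}&\int_\Omega(W-W_c)(\nabla q)\,dx\\
&+\int_\Omega\big[W_c(\nabla q)-W_c(\nabla\bar q)-\sigma\cdot\nabla(q-\bar q)\big]dx+\frac\mu2\int_\Omega(q-\bar q)^2dx,
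\end{aligned} \tag{2.3}
$$

*and all three terms on the right are nonnegative.*

*Proof.* The functional $\mathcal F^c$ is convex, continuous and coercive on the Hilbert space $W^{1,2}(\Omega)$, so it has a minimizer. The bound on $DW_c$ allows differentiation under the integral, which gives (2.2).

Conversely, let $\bar q$ be any solution of (2.2). Expand $(q-f)^2$ around $\bar q$ and use (2.2) with $\varphi=q-\bar q$. This shows that $\mathcal F^c(q)-\mathcal F^c(\bar q)$ equals the second line of (2.3). The bracket there is nonnegative by convexity, so $\bar q$ is the unique minimizer. Adding $\mathcal F(q)-\mathcal F^c(q)\ge0$ gives (2.3). □

**Theorem 2.1.** *Let $\Omega$ be a bounded Lipschitz domain and $a,\eta,\lambda,\alpha>0$.*

(i) *If $2a\eta\ge1$, then $E$ has a unique minimizer in $W^{1,2}(\Omega)$ for all $u,v\in L^2(\Omega)$.*

(ii) *If $2a\eta<1$, then for every $v\in L^\infty(\Omega)$ there is $u\in v+C_c^\infty(\Omega)$ such that $E$ has no minimizer in $W^{1,2}(\Omega)$.*

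*Proof.* In case (i), $\mathcal F=\mathcal F^c$ and Lemma 2.2 applies.

In case (ii), we choose $\bar q$ first and read off $f$ from (2.2). After a translation, $\Omega$ contains a ball $\{|x|<3R\}$. Fix $\chi\in C_c^\infty(0,3R)$ with $0\le\chi\le1$ and $\chi=1$ on $[R,2R]$. Call a measurable function $g$ on $(0,\infty)$ *admissible* if

$$
\theta_1\le g\le\theta_2\ \text{ on }[R,2R],\qquad g=\theta_1\chi\ \text{ elsewhere}.
$$

The Lipschitz function $q_g(x)=\int_{|x|}^\infty g(r)\,dr$ has gradient $-g(|x|)\,x/|x|$. By (2.1), all admissible $g$ give the same smooth, compactly supported flux

$$
DW_c(\nabla q_g)=\sigma:=-m\,\chi(|x|)\frac{x}{|x|}.
$$

Fix a smooth admissible $\bar g$ with $\bar g(3R/2)\in I$, and put

$$
\bar q=q_{\bar g},\qquad f=\bar q-\frac1\mu\operatorname{div}\sigma,\qquad u=v+\frac\mu\alpha f. \tag{2.4}
$$

Since $\bar g$ and $\chi$ have compact support in $(0,3R)$, we have $f\in C_c^\infty(\Omega)$. Integration by parts gives (2.2), so (2.3) holds.

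Now divide $[R,2R]$ into $n$ equal intervals. On each of them, replace $\bar g$ by a step function with values in $\{\theta_1,\theta_2\}$ and the same integral. The resulting function $g_n$ is admissible, and $\|q_{g_n}-\bar q\|_\infty\le\theta_2R/n$.

Take $q=q_{g_n}$ in (2.3). The first term vanishes because $g_n$ takes no value in $I$. The second integrand is zero outside the annulus $R\le|x|\le2R$, and inside it equals $\psi_c(g_n)-\psi_c(\bar g)-m(g_n-\bar g)=0$. The third term tends to zero. Hence $\inf\mathcal F=\mathcal F^c(\bar q)$.

A minimizer $q$ of $\mathcal F$ would therefore make all three terms in (2.3) vanish. The third forces $q=\bar q$. But then the first is positive, because $|\nabla\bar q|\in I$ near $|x|=3R/2$. So no minimizer exists. □

Part (ii), with $v=0$ for example, meets every hypothesis of [11, Theorem 2.3] and contradicts its conclusion.

## 3. Existence for given source images

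When $2a\eta<1$, particular images may still admit a minimizer. To identify them, we need the equality of the two infima for every $f$. This is a special case of the classical relaxation theorem [5, 6]. We prove it directly by the standard sawtooth construction.

**Lemma 3.1.** *For every $f\in L^2(\Omega)$, we have $\inf\mathcal F=\mathcal F^c(\bar q)$.*

*Proof.* Since $\Omega$ is Lipschitz, restrictions of functions in $C_c^\infty(\mathbb R^d)$ are dense in $W^{1,2}(\Omega)$. Hence so are their piecewise affine interpolants on uniform triangulations. As $\mathcal F\ge\mathcal F^c$ and $\mathcal F^c$ is continuous, it suffices to prove $\inf\mathcal F\le\mathcal F^c(w)$ for each such interpolant $w$.

Let $T$ be the intersection of $\Omega$ with an open cell on which $\nabla w=te$, where $|e|=1$ and $t\in I$. Let $\zeta\ge0$ be a continuous periodic sawtooth function with slopes $\theta_2-t>0$ and $\theta_1-t<0$. Define

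$$
z_n(x)=\min\Big\{\frac1n\zeta(n\,e\cdot x),\ \operatorname{dist}(x,\mathbb R^d\setminus T)\Big\}.
$$

These functions are uniformly Lipschitz, vanish outside $T$, and tend to zero uniformly. In particular, $\int_T\nabla z_n\,dx=0$.

The set of points of $T$ within distance $\|\zeta\|_\infty/n$ of $\partial T$ has measure tending to zero. Almost everywhere on the rest of $T$, the gradient of $w+z_n$ is $\theta_1e$ or $\theta_2e$, so that

$$
W(\nabla w+\nabla z_n)=W_c(\nabla w)+m\,e\cdot\nabla z_n .
$$

It follows that $\int_TW(\nabla w+\nabla z_n)\,dx\to\int_TW_c(\nabla w)\,dx$.

Make this modification on each of the finitely many such sets $T$. On the other cells, $W(\nabla w)=W_c(\nabla w)$ already. The resulting functions $w_n$ satisfy $\mathcal F(w_n)\to\mathcal F^c(w)$. □

The usual attainment criterion of relaxation theory (compare [9, Proposition 4.1]) now takes the following form.

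**Theorem 3.1.** *Let $u,v\in L^2(\Omega)$, and let $\bar q$ be the minimizer of $\mathcal F^c$. Then $E$ has a minimizer in $W^{1,2}(\Omega)$ if and only if*

$$
|\nabla\bar q|\notin I\quad\text{a.e. in }\Omega, \tag{3.1}
$$

*and in that case $\bar q$ is the only one. Whether or not (3.1) holds,*

$$
\frac\mu2\|q-\bar q\|_{L^2(\Omega)}^2\le E(q)-\inf E\qquad\text{for all }q\in W^{1,2}(\Omega). \tag{3.2}
$$

*In particular, every minimizing sequence converges to $\bar q$ in $L^2(\Omega)$.*

*Proof.* By Lemma 3.1, the left side of (2.3) equals $E(q)-\inf E$. This gives (3.2). The right side vanishes exactly when $q=\bar q$ and (3.1) holds. □

Part (i) of the next result recovers the one-dimensional statement [11, Theorem 2.2], which is correct, and uses the same level-set argument. Part (ii) extends it to radial images.

**Corollary 3.1.** *Let $u,v\in L^\infty(\Omega)$, and suppose that $u-v$ takes at most countably many values. Then, for every $\eta>0$, the energy $E$ has a unique minimizer in each of the following cases:*

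(i) *$d=1$ and $\Omega=(0,L)$;*

(ii) *$d=2$, $\Omega=\{|x|<L\}$, and $u-v$ is radial.*

*Proof.* We may assume $2a\eta<1$. In case (ii), $\bar q$ is radial by uniqueness. In both cases write $\bar q=y(r)$ and $f=f(r)$ with $r=|x|$, and put $p=\psi_c'(|y'|)\operatorname{sgn}y'$. The profile $y$ is locally absolutely continuous on $(0,L)$. Testing (2.2) with functions of $r$ shows that $p$ also has a locally absolutely continuous representative, and that

$$
p'+\frac{d-1}{r}\,p=\mu(y-f)\quad\text{a.e. in }(0,L).
$$

Fix a value $c$ of $f$ and a sign $\varepsilon=\pm1$, and let $S=\{r: f(r)=c,\ \varepsilon y'(r)\in I\}$. We use twice the fact that the derivative of a locally absolutely continuous function vanishes a.e. on each level set. Since $p=\varepsilon m$ a.e. on $S$, we get $p'=0$ and hence

$$
y-\frac{\varepsilon(d-1)m}{\mu r}=c\quad\text{a.e. on }S.
$$

Therefore $\varepsilon y'=-(d-1)m/(\mu r^2)\le0$ a.e. on $S$. As $I\subset(0,\infty)$, the set $S$ is null. Taking the union over $c$ and $\varepsilon$ gives (3.1). □

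## 4. The role of contrast

We finally ask whether normalizing the gray values rules out the counterexample. The relevant length scale is $\ell=\sqrt{k/\mu}$.

**Proposition 4.1.** *Let $d=2$ and $2a\eta<1$.*

(i) *If $\Omega$ is a rectangle and $\|f\|_\infty\le\theta_1\ell$, then $\mathcal F$ has a unique minimizer.*

(ii) *If $\Omega$ contains a disc of radius $3\ell$, then there is $f\in C_c^\infty(\Omega)$ with $\|f\|_\infty\le7\theta_1\ell$ for which $\mathcal F$ has no minimizer.*

*Proof.* (i) Extend $f$ to the plane by repeated even reflection in the sides of $\Omega$. With the heat kernel $H_\tau(x)=(4\pi\tau)^{-1}\exp(-|x|^2/(4\tau))$, set

$$
G=\int_0^\infty \exp(-t)\,H_{\ell^2t}\,dt,\qquad q=G*f .
$$

Then $q-\ell^2\Delta q=f$, so $q\in W^{2,2}_{\rm loc}(\mathbb R^2)$. For each unit vector $e$ we have $\|\partial_eH_\tau\|_{L^1}=(\pi\tau)^{-1/2}$, and hence $\|\partial_eG\|_{L^1}\le1/\ell$. Thus $q\in C^1(\mathbb R^2)$ and $|\nabla q|\le\theta_1$. By (2.1), its flux is $k\nabla q$.

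Since $q$ is even across each side of $\Omega$, its normal derivative vanishes there, and Green's formula gives (2.2). So $q=\bar q$, and (3.1) holds.

(ii) In the proof of Theorem 2.1, take $R=\ell$ and choose $\chi$ with $|\chi'|\le2/\ell$. Then $\chi(r)/r\le2/\ell$, so

$$
\frac1\mu|\operatorname{div}\sigma|=\frac{k\theta_1}{\mu}\Big|\chi'+\frac\chi r\Big|\le4\theta_1\ell .
$$

Since $\int\theta_1\chi\,dr<3\theta_1\ell$, we can choose $\bar g$ so close to $\theta_1\chi$ that $0\le\bar q\le3\theta_1\ell$. The bound now follows from (2.4). □

**Example 4.1.** The experiment "M3FD" in [11] uses $a=2$, $\eta=10^{-4}$, $\lambda=\alpha=2\times10^3$ and mesh size $0.01$. Here $2a\eta=4\times10^{-4}$, $\ell<0.012$ and $\theta_1<2$. Suppose that $\Omega$ contains a disc of radius $0.036$, which is less than four pixels. Proposition 4.1(ii) gives a counterexample with $|u-v|=2|f|<0.34$. Taking $v\equiv1/2$, we obtain smooth source images with values in $[0.16,0.84]$ for which (1.1) has no minimizer.

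This example concerns the continuous model. On a fixed grid, the energy is a continuous coercive function of finitely many variables and always has a minimizer. The computations in [11] are therefore not contradicted.

## 5. Conclusions

On a bounded Lipschitz domain, the quadratic gradient term in (1.1) guarantees a minimizer for all bounded images exactly when it makes the integrand convex, that is, when $2a\eta\ge1$. For smaller $\eta>0$, the existence theorem of [11] needs the additional hypothesis (3.1), which is necessary and sufficient. For all positive parameters, the model still determines a unique fused image $v+\bar q$, because every minimizing sequence converges to $\bar q$ in $L^2(\Omega)$. We have not determined whether planar piecewise constant images without symmetry always admit a minimizer.
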